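# Stability of potential variational inequalities under perturbation of a prox-regular constraint set in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_0$ be an isolated solution of $0\in\nabla f(x)+N(C,x)$, where $C$ is a prox-regular subset of a Hilbert space of dimension at least two, $\nabla f$ is Lipschitz and $\nabla f(x_0)\ne0$. In infinite dimension we assume a Gårding inequality, and we require the Palais–Smale condition of the perturbed problems. The solution may be arbitrarily degenerate. In every dimension other than 5 and 6, we give a necessary and sufficient condition for $x_0$ to persist under perturbations of $C$ with a common prox-regularity constant, $f$ being fixed. In infinite dimension the condition is that $C\cap\{f<f(x_0)\}$ be homotopically nontrivial at $x_0$. In finite dimension a second set enters, and in dimension 6 the criterion fails. The main tool is that a critical point which can be removed locally can be removed with an arbitrarily small loss of semiconvexity.

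## 1 Introduction

First order conditions for minimization over a moving subset $C(u)$ of a real Hilbert space $\mathcal H$ take the form
$$w\in N(C(u),x)+\phi(v,x),$$
where $\phi(v,\cdot)$ is a gradient. A solution $x_0$ is called stable when all nearby values of the parameters have a solution near $x_0$. Absorbing $w$ into the potential, we write the unperturbed problem as
$$0\in\nabla f(x)+N(C,x).\tag{VI$(C,f)$}$$

The usual certificate of stability is a nonzero degree. Robinson [14] applied it to localized normal maps in finite dimension, and Kien and Yao [6] worked in reflexive Banach spaces. Sebbah [15], using [16], treated compatibly parameterized prox-regular sets in Hilbert space under a finite dimensional range assumption. For gradients, a nonzero critical group is a finer certificate [1, 2]. All these conditions are only sufficient. Characterizations are known for stronger, Lipschitzian, notions of stability [9, 10], but these exclude the degenerate solutions for which the degree is needed.

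To prove that a condition is necessary, one has to destroy the solution whenever the condition fails. For smooth unconstrained functions the natural tool is handle cancellation. The closest earlier works we know are King's study of Morse approximations of an isolated critical point [7], and the observation of Pushkar and Rudyak [13] that an $h$-cobordism carrying a function with one critical point has zero torsion. However, cancellation gives no bound on second derivatives. It therefore does not produce sets with a common prox-regularity constant, which is what the theory of [14, 15] requires.

We overcome this difficulty and obtain three results. We assume that $x_0$ is isolated, that $\nabla f$ is Lipschitz with $\nabla f(x_0)\neq0$, and, in infinite dimension, that the compactness conditions of Section 3.1 hold.

1. If some admissible perturbation of the pair $(C,f)$ destroys $x_0$, then so does an admissible perturbation of $C$ alone.
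2. If $\dim\mathcal H=\infty$, then $x_0$ is stable if and only if $C\cap\{f<f(x_0)\}$ is not homotopically trivial at $x_0$. In finite dimension other than 5 and 6 there is exactly one further cause of stability: the failure of simple connectedness of a set describing the free space beside $C$.
3. For isolated equilibria of a convex body in $\mathbb R^n$ with respect to an interior point, convex perturbations suffice to test stability.

The first two results form Theorem 3.6 and the third is Theorem 4.1. No calmness, finite determinacy or definability is assumed. We also give stable solutions with zero degree and zero critical groups, and we show that the criterion is false in dimension 6. Dimension 5 is left open. Our results concern gradients only, and do not replace the degree for general $\phi$.

Section 2 treats critical points of functions and contains the curvature estimate. Section 3 reduces the variational inequality to such a function and proves the criterion. Section 4 deals with convex bodies and examples.

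## 2 Removal of critical points under a curvature bound

In this section $\mathcal E\ne\{0\}$ is a real Hilbert space and $B=B(0,R)$ is an open ball of $\mathcal E$. A function is $C^{1,1}$ if its gradient is Lipschitz. It is *$\kappa$-semiconvex*, with $\kappa\ge0$, if adding $\frac\kappa2|\cdot|^2$ makes it convex. Convergence in $C^1$ means uniform convergence of values and gradients.

We fix a $C^{1,1}$ function $F:B\to\mathbb R$ with
$$F(0)=0,\qquad \nabla F(0)=0,\qquad \inf_{r\le|y|<R}|\nabla F(y)|>0\quad\text{for all }r\in(0,R).\tag{1}$$

### 2.1 Removable critical points

**Definition 2.1.** $F$ is *removable* if for every $r\in(0,R)$ there is a $C^{1,1}$ function $G$ on $B$, equal to $F$ outside $B(0,r)$, with $\inf_B|\nabla G|>0$.

By (1), this depends only on the germ of $F$ at $0$.

**Lemma 2.2.** *Suppose that, on some ball about $0$, $F$ is a $C^1$ limit of $C^{1,1}$ functions $F_n$ with $\inf|\nabla F_n|>0$. Then $F$ is removable.*

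*Proof.* For small $r$, take a smooth radial cutoff $\chi$ equal to $1$ on $B(0,r/2)$ and to $0$ outside $B(0,r)$. By (1), $G=F+\chi(F_n-F)$ works for large $n$. ∎

The next theorem is the analytic core of the paper. We flatten $F$ by an arbitrary factor $\delta$ on a neighbourhood of $0$ that does not depend on $\delta$. The curvature of any modification made inside that neighbourhood is then multiplied by $\delta$.

**Theorem 2.3.** *Let $F$ be removable and $\kappa$-semiconvex, and let $0<\eta<R/4$. There is a $(\kappa+\eta)$-semiconvex $C^{1,1}$ function $G$ on $B$, equal to $F$ outside $B(0,\eta)$, such that*
$$|G-F|\le\eta,\qquad|\nabla G-\nabla F|\le\eta,\qquad\inf_B|\nabla G|>0 .$$

*Proof.* **Step 1: the Moreau envelope.** Let $L>0$ be a Lipschitz constant of $\nabla F$ and put $\tau=1/(4L)$. For $|y|<R/2$ set
$$e(y)=\min_{y'\in B}\Big\{F(y')+\frac1{2\tau}|y-y'|^2\Big\}.$$
The minimizer is the fixed point of the contraction $y'\mapsto y-\tau\nabla F(y')$ of $\overline B(0,2R/3)$, and $\nabla e(y)=\nabla F(y')$. Thus $\nabla e$ is $\frac43L$-Lipschitz and $|\nabla e-\nabla F|\le\frac14|\nabla e|$. Testing the minimum at $y-\tau\nabla F(y)$ gives $e\le F-\frac{3\tau}8|\nabla F|^2$. Consequently
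$$\langle\nabla e,\nabla F\rangle\ge0,\qquad|\nabla e|\le\tfrac43|\nabla F|,\qquad|\nabla F|^2\le11L(F-e).\tag{2}$$

**Step 2: the cutoffs.** Fix $\theta\in(0,1)$ with $52L\theta\le\eta$, and let $b>0$ be small. Choose $a>0$ and a smooth nonincreasing function $\chi$ with
$$\chi=1\text{ on }(-\infty,4a],\qquad\chi=0\text{ on }[b,\infty),\qquad|t\chi'(t)|\le\theta,\qquad|t^2\chi''(t)|\le\theta .$$
A fixed cutoff composed with $N^{-1}\log(t/b)$ will do, with $N$ large and $4a=be^{-N}$. Let $\psi$ be smooth and convex, with $\psi(t)=2a-t$ for $t\le a$ and $\psi(t)=0$ for $t\ge3a$. Then $-1\le\psi'\le0$. Put
$$h=3a-e,\qquad g=\chi(h)\,\psi(F).$$
At points where $F<3a$, (2) gives $h>0$ and
$$0\le\psi(F)\le h,\qquad|\nabla F|^2\le11Lh,\qquad|\nabla F||\nabla h|\le15Lh,\qquad|\nabla h|^2\le20Lh .\tag{3}$$
In particular $|\nabla F|^2\le11Lb$ wherever $g\neq0$. Also $|g|\le b$ and $|\nabla g|\le8\sqrt{Lb}$. By (1), we may fix $b$ so small that $g$ vanishes outside $B(0,\eta/2)$ and $|g|,|\nabla g|\le\eta/2$. We extend $g$ by zero to $B$.

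**Step 3: flattening.** For $\delta\in(0,1)$ put $F_\delta=F+(1-\delta)g$. Then
$$\nabla F_\delta=\lambda\nabla F+(1-\delta)|\chi'(h)|\,\psi(F)\nabla e,\qquad\lambda=1+(1-\delta)\chi(h)\psi'(F)\in[\delta,1].$$
Taking the inner product with $\nabla F$ and using (2), we get
$$|\nabla F_\delta|\ge\delta|\nabla F|.\tag{4}$$
Let dots denote derivatives along a line run at unit speed. Almost everywhere on that line,
$$\ddot F_\delta=\lambda\ddot F+(1-\delta)\big[\chi\psi''\dot F^2+2\chi'\psi'\dot h\dot F+\chi''\psi\dot h^2+\chi'\psi\ddot h\big].$$
The bracket vanishes where $F\ge3a$, and its first term is nonnegative. By (3), the other three are bounded in absolute value by $30L\theta$, $20L\theta$ and $\frac43L\theta$. Hence $F_\delta$ is $(\kappa+\eta)$-semiconvex for every $\delta$.

**Step 4: removal.** On a ball $B(0,2r)\subset B(0,\eta)$ independent of $\delta$, we have $F<a$ and $h<4a$. There $F_\delta=\delta F+2a(1-\delta)$. Let $G_0$ be given by Definition 2.1 for this $r$, and set
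$$G=F_\delta+\delta(G_0-F).$$
Then $G=\delta G_0+2a(1-\delta)$ on $B(0,2r)$ and $G=F_\delta$ outside $B(0,r)$. By (1) and (4), $\inf|\nabla G|>0$. Since $G_0$ does not depend on $\delta$, the remaining assertions hold for small $\delta$. ∎

### 2.2 A topological test

**Definition 2.4.** A set $A$ is *$l$-connected at a point $p$* if every neighbourhood $U$ of $p$ contains a neighbourhood $U'$ with the following property: for $0\le j\le l+1$, every continuous map $S^{j-1}\to A\cap U'$ extends continuously to a map of the closed disc $D^j$ into $A\cap U$. For $j=0$ this means $A\cap U\ne\emptyset$. The set is *trivial at $p$* if it is $l$-connected at $p$ for every $l$.

The necessary condition follows from a standard deformation argument.

**Proposition 2.5.** *If $F$ is removable, then $\{F<0\}$ and $\{F>0\}$ are trivial at $0$.*

*Proof.* By symmetry it suffices to treat $\{F<0\}$. Let $U=B(0,2r)$ with $2r<R$, and let $\beta=\inf_{|y|\ge r}|\nabla F|$. Choose a ball $U'\subset B(0,r)$ about $0$ on which $|F|<\beta r/4$.

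Given $\sigma:S^{j-1}\to U'\cap\{F<0\}$, take $\alpha\in(0,\beta r/8)$ with $F\circ\sigma\le-2\alpha$. Theorem 2.3 provides $G$ with $\inf|\nabla G|>0$, $|G-F|<\alpha$, and $G=F$ outside $B(0,r)$.

Extend $\sigma$ to a map $D^j\to U'$. Move each point $y$ of its image along $-\nabla G/|\nabla G|^2$ for the time $\max(G(y)+\alpha,0)$, which is less than $\beta r/2$. The boundary sphere does not move. Outside $B(0,r)$ the speed is at most $1/\beta$, so the points stay in $U$. They end in $\{G\le-\alpha\}\subset\{F<0\}$. ∎

For the converse we use the following known theorem.

**Theorem 2.6.** *Let $W\subset\mathbb R^k$ be a compact connected smooth $k$-manifold with corners. Suppose that its boundary consists of disjoint faces $W_-$, $W_+$ and a side identified with $\partial W_-\times[-a,a]$. Suppose also that both inclusions $W_\pm\to W$ are homotopy equivalences and that the Whitehead torsion of $(W,W_-)$ is zero. If $k\notin\{4,5\}$, the identification extends to a diffeomorphism $W\cong W_-\times[-a,a]$.*

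For $k\ge6$ this is the relative $s$-cobordism theorem [17, Chapter 5]. For $k=3$ it follows from Stallings' product theorem [5, Chapter 10] and Alexander's theorem on spheres in $\mathbb R^3$. For $k\le2$ it follows from the classification of curves and surfaces.

**Proposition 2.7.** *Let $\mathcal E=\mathbb R^k$ with $k\notin\{4,5\}$. If $\{F<0\}$ is trivial at $0$ and $\{F>0\}$ is $1$-connected at $0$, then $F$ is removable.*

*Proof.* Fix $r<R$ and put $\Omega=B(0,r)\setminus\{0\}$. It suffices to find a $C^1$ function $G$ without critical points that equals $F$ outside $B(0,r)$, since we can then mollify $G-F$.

Choose a smooth vector field $V$ on $\Omega$ with $|V|\le1$ and $\langle V,\nabla F\rangle\ge\frac34|\nabla F|$. We shall use the following consequence of (1):

$(*)$ *For $0<r_1<r_2<r$, the variation of $F$ along orbit arcs that meet both spheres $|y|=r_1$ and $|y|=r_2$ has a positive lower bound.*

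Since $F$ is bounded, each maximal orbit eventually leaves every compact subset of $\Omega$, in both directions.

**Step 1: we may assume $F$ smooth on $\Omega$.** By Whitney approximation there is $F_1\in C^\infty(\Omega)$ with
$$|F_1-F|+|\nabla F_1-\nabla F|\le\min\{\tfrac18|\nabla F|,\ d_{\partial\Omega}\}.$$
Extended by $F$, the function $F_1$ is $C^1$, increases strictly along orbits, and satisfies $(*)$. On each orbit, $F$ and $F_1$ have the same limits at the two ends. So there is a unique orbit-preserving bijection $\Theta$ of $\Omega$ with $F\circ\Theta=F_1$.

By the implicit function theorem, $\Theta$ is a homeomorphism. By $(*)$, $\Theta^{\pm1}(y)\to0$ as $y\to0$. Thus $F_1$ satisfies the topological hypotheses, and we rename it $F$.

**Step 2: a block.** We use a neighbourhood of Gromoll–Meyer type (see [1]). For $y\neq0$ near $0$, follow the orbit of $y$ toward the level $F=0$. By $(*)$ it stays near $0$, so it either reaches that level or tends to $0$. Let $q(y)$ be its endpoint.

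For $0\le t<1$ let $\Gamma_t(y)$ be the point of this arc at level $(1-t)F(y)$. Put $\Gamma_1=q$ and $\Gamma_t(0)=0$. The map $(t,y)\mapsto\Gamma_t(y)$ is continuous: this follows from transversality where its value is nonzero, and from $(*)$ elsewhere. Off $q^{-1}(0)$, the map $q$ is a smooth submersion into the hypersurface $\{F=0\}\setminus\{0\}$.

Let $a>0$ be small, and let $c>0$ be a small regular value of $|\cdot|$ on that hypersurface. Let $W=W(c,a)$ be the component of $0$ in
$$\{y:\ |F(y)|\le a,\ |q(y)|\le c\}.$$
By $(*)$, these sets form a basis of compact neighbourhoods of $0$. Each is a manifold with corners, with faces $W_\pm=W\cap\{F=\pm a\}$. Its side $\{|q|=c\}$ is a product foliated by orbits. Fix a ball $U\subset\operatorname{int}W$ about $0$.

**Step 3: $W$ is an $h$-cobordism.** Let $\sigma:(D^j,S^{j-1})\to(W,W_-)$. We deform $\sigma$ into $W_-$ relative to the boundary.

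First apply $\Gamma$ on $\{F\ge0\}$. Then flow for a short time along $-|y|^2(F+a)V$, keeping $0$ fixed. The image of $\sigma$ now lies in $\{F<0\}\cup\{0\}$.

Triangulate $D^j$ finely. Let $K$ be the union of the closed simplices meeting $\sigma^{-1}(0)$, and let $K_0$ be the subcomplex formed by the simplices of $K$ that miss $\sigma^{-1}(0)$. Then $K_0$ contains the frontier of $K$, it is mapped into $\{F<0\}$, and $\sigma(K)$ lies as near $0$ as we wish.

Using $(j-1)$-connectedness at $0$ once for each skeleton, extend $\sigma|_{K_0}$ to a map $K\to U\cap\{F<0\}$. Since $U$ is convex, this map is homotopic to $\sigma|_K$ relative to $K_0$. The whole image now lies in $W\cap\{F<0\}$, which retracts onto $W_-$ along orbits. Hence $W_-\to W$ is a homotopy equivalence.

The same argument, applied to $-F$ with $j\le2$, shows that $W_+\to W$ induces bijections on $\pi_0$ and $\pi_1$. Poincaré–Lefschetz duality gives $H_*(W,W_+;\mathbb Z[\pi_1W])=0$. By Whitehead's theorem, $W_+\to W$ is also a homotopy equivalence.

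**Step 4: the torsion vanishes** (compare [13]). Take a smaller block $W'\subset U$. Inside $W'$, perturb $F$ to a Morse function and $V$ to a Morse–Smale gradient-like field.

An orbit can leave $W'$ only through its upper face, and then it cannot return. So all orbits joining critical points lie in $U$. Choose the generators of the Morse complex of the universal cover in a single lift of $U$. This complex is then the integral Morse complex of $(W,W_-)$, which is acyclic, tensored with $\mathbb Z[\pi_1W]$. Its torsion comes from the Whitehead group of the trivial group, and is therefore zero.

By Theorem 2.6, $W$ is a product. By uniqueness of collars, the product coordinate can be made equal to $F$ near $\partial W$. Extending it by $F$ gives $G$. ∎

In infinite dimension, the condition on $\{F>0\}$ disappears.

**Proposition 2.8.** *Let $\dim\mathcal E=\infty$. Suppose there are a finite dimensional subspace $E_0$ and $c>0$ such that, near $0$,*
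$$\langle\nabla F(y)-\nabla F(y'),y-y'\rangle\ge c|y-y'|^2\quad\text{whenever }y-y'\perp E_0.\tag{5}$$
*If $\{F<0\}$ is trivial at $0$, then $F$ is removable.*

*Proof.* Let $E=E_0\oplus E_1$, with $E_1\perp E_0$ and $\dim E_1=6$. Write $y=(u,t)\in E\times E^\perp$. By (5), for small $u$ the function $F(u,\cdot)$ has a unique critical point $t(u)$ near $0$. This point is a minimizer, it is Lipschitz in $u$, and $t(0)=0$.

The function $\Phi(u)=F(u,t(u))$ is $C^{1,1}$, with $\nabla\Phi(u)=\nabla F(u,t(u))$, and it satisfies (1). The maps $u\mapsto(u,t(u))$ and $(u,t)\mapsto u$ exhibit $\{\Phi<0\}$ as a retract of $\{F<0\}$. So $\{\Phi<0\}$ is trivial at $0$.

We claim that $\{\Phi>0\}$ is $1$-connected at $0$. By (5), $\Phi(u_0,\cdot)$ is strongly convex on a ball of $E_1$. Its minimizer is continuous in $u_0\in E_0$ and vanishes at $u_0=0$. After a homeomorphism of the form $(u_0,u_1)\mapsto(u_0,u_1-s(u_0))$, we may suppose for this claim that the minimizer is $0$.

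Given a small $r$, there is $r'\in(0,r)$ such that $\Phi>0$ on the simply connected set $\{|u_0|\le r',\ |u_1|=r\}$. A sphere of dimension at most one, mapped into the open set $\{\Phi>0\}$ near $0$, can be moved off $\{u_1=0\}$ by general position. It can then be pushed radially in $u_1$ into that simply connected set, and $\Phi$ increases on the way. This proves the claim.

By Proposition 2.7 and Theorem 2.3, there are $C^{1,1}$ functions $g_n\to0$ in $C^1$ with $\inf|\nabla(\Phi+g_n)|>0$ on a fixed ball. Put $F_n(u,t)=F(u,t)+g_n(u)$. If $\nabla F_n(u_j,t_j)\to0$ as $j\to\infty$, then (5) gives $t_j-t(u_j)\to0$. Hence $\nabla(\Phi+g_n)(u_j)\to0$, which is impossible. Lemma 2.2 concludes the proof. ∎

## 3 Stability of solutions through the profile of the constraint set

### 3.1 Hypotheses

From now on $\dim\mathcal H\ge2$. We write $d_S$ and $P_S$ for the distance to a closed set $S$ and the projection on it, and $N(S,x)$ for the proximal normal cone. We say that $S$ is *$\rho$-prox-regular on an open set $X$* if
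$$\langle\xi,x'-x\rangle\le\frac\rho2|\xi||x'-x|^2\qquad\text{for }x,x'\in S\cap X,\ \xi\in N(S,x).\tag{6}$$
The usual normal cones then coincide on $X$ [12], and (6) shows that the graph of $N(S,\cdot)$ is closed over $X$.

**Hypothesis 1.** On a ball about $x_0$, the closed set $C$ is prox-regular and $f$ is $C^{1,1}$.

**Hypothesis 2.** The point $x_0$ is an isolated solution of VI$(C,f)$, and $\nabla f(x_0)\ne0$.

The second requirement says that the constraint acts at $x_0$. Without it, $x_0$ could be an interior point of $C$, where moving the boundary has no effect.

**Hypothesis 3** (Gårding inequality). There are $m,\mu>0$ and an orthogonal projection $Q$ of finite rank such that
$$\langle w-w',x-x'\rangle\ge m|x-x'|^2-\mu|Q(x-x')|^2$$
for all $(x,w)$ and $(x',w')$ near $(x_0,0)$ in the graph of $\nabla f+N(C,\cdot)$.

In finite dimension this follows from Hypothesis 1, with $Q=I$. By (6), it also holds in the following two cases:

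- $C$ is convex, $f$ is $C^2$, and $f''(x_0)$ is the sum of a coercive and a compact operator;
- $I-\nabla f$ has finite dimensional range, as in [15], and $C$ is $\rho$-prox-regular near $x_0$ with $\rho|\nabla f(x_0)|<1$.

**Definition 3.1.** A sequence $(C_n,f_n)$ is an *admissible perturbation* if there is an open ball $X$ about $x_0$ such that:

- (P1) the closed sets $C_n$ are prox-regular on $X$ with a common constant, and $d_{C_n}\to d_C$ uniformly on $X$;
- (P2) $\nabla f_n\to\nabla f$ uniformly on $X$, with a common Lipschitz constant;
- (P3) for each $n$, every sequence $x_j\in C_n\cap X$ that admits $w_j\in\nabla f_n(x_j)+N(C_n,x_j)$ with $w_j\to0$ has a convergent subsequence.

The solution $x_0$ is *stable* if, for every admissible perturbation, the problems VI$(C_n,f_n)$ have solutions $x_n$ for large $n$, with $x_n\to x_0$.

The first part of (P1) is the compatible parametrization of [14, 15]. Its constant may exceed that of $C$. Condition (P3) is the Palais–Smale condition, and it is automatic in finite dimension.

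The hypotheses imply that, for $x_j$ in a small closed ball about $x_0$,
$$w_j\in\nabla f(x_j)+N(C,x_j),\quad w_j\to0\quad\Longrightarrow\quad x_j\to x_0.\tag{7}$$
Indeed, by Hypothesis 3, any subsequence along which $Qx_j$ converges is Cauchy. Its limit is a solution, hence equals $x_0$.

We need the following known facts about projections [12, 16].

**Lemma 3.2.** *Let $S$ be $\rho$-prox-regular on $B(0,R)$, with $\rho R\le1$ and $d_S(0)<R/8$. On $B(0,R/8)$, the projection $P_S$ is single-valued and $2$-Lipschitz, and $\nabla(\frac12d_S^2)=I-P_S$. If sets $S_n$ satisfy the same assumptions and $d_{S_n}\to d_S$ uniformly on $B(0,R/8)$, then $P_{S_n}\to P_S$ uniformly on $B(0,R/10)$.*

*Proof.* Adding two copies of (6) gives the Lipschitz estimate between points that have nearest points. Such points are dense [4], so completeness gives existence everywhere. The map $P_S$ is then a continuous selection of the subdifferential of the convex function $\frac12(|\cdot|^2-d_S^2)$, which gives the gradient formula. Finally, uniformly convergent functions with equi-Lipschitz gradients have uniformly convergent gradients on smaller balls. ∎

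### 3.2 The profile

We first straighten the level sets of $f$. Let $\mathcal E=\nabla f(x_0)^\perp$ and define
$$\Psi(x)=\big(P_{\mathcal E}(x-x_0),\ f(x)-f(x_0)\big)\in\mathcal E\times\mathbb R .$$
On a small closed ball $X_0$ about $x_0$, on which (7) holds, $\Psi$ is a bi-Lipschitz $C^{1,1}$ diffeomorphism onto a neighbourhood of $0$. Put $D=\Psi(C\cap X_0)$, and denote points of $\mathcal E\times\mathbb R$ by $(y,s)$.

By Taylor's formula, such a diffeomorphism transports proximal normals through $\Psi'(x)^*$. It also preserves (6), with a new constant that depends only on the old one and on the bounds of $\Psi$. In particular, for $p\in\mathcal E$,
$$(p,-1)\in N(D,\Psi(x))\iff p\in\nabla f(x)+N(C,x).\tag{8}$$

Fix $\rho,R>0$ such that $\rho R\le1$, $B(0,R)\subset\Psi(X_0)$, and $D$ is $\rho$-prox-regular on $B(0,R)$. Since $(0,-1)\in N(D,0)$, (6) gives $P_D(0,s)=0$ for $-R/8<s\le0$.

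For $0<\varepsilon<R/20$ put $D_\varepsilon=\{d_D\le\varepsilon\}$ and $z_\varepsilon=(0,-\varepsilon)$. Near $z_\varepsilon$ the function $d_D$ is $C^{1,1}$, and $\nabla d_D(z_\varepsilon)=(0,-1)$. By the implicit function theorem there are an open cylinder $Z=B\times I\subset B(z_\varepsilon,\varepsilon/2)$ centred at $z_\varepsilon$, on which $\partial_sd_D\le-\frac12$, and a $C^{1,1}$ function $F_\varepsilon$ on $B$ such that
$$D_\varepsilon\cap Z=\{(y,s)\in Z:\ s\ge F_\varepsilon(y)-\varepsilon\}.$$
We have $F_\varepsilon(0)=0$ and $\nabla F_\varepsilon(0)=0$. We shrink $B$ so that $|\nabla F_\varepsilon|\le1$ and the values of $F_\varepsilon-\varepsilon$ stay away from the ends of $I$.

**Definition 3.3.** We call $F_\varepsilon$ the *profile* of the problem. The *descending set* and the *free set* are
$$A^-=\{x\in C: f(x)<f(x_0)\},\qquad A^+_\varepsilon=\{y\in\mathcal E: d_D(y,-\varepsilon)>\varepsilon\}.$$

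Thus $A_\varepsilon^+$ consists of the points where a closed ball of radius $\varepsilon$ can touch the straightened level set from below without meeting $D$. Near $0$ it equals $\{F_\varepsilon>0\}$.

Put $\pi(y)=P_D(y,F_\varepsilon(y)-\varepsilon)$. With $p=\nabla F_\varepsilon(y)$, we have
$$\pi(y)=(y,F_\varepsilon(y)-\varepsilon)-\varepsilon\frac{(p,-1)}{\sqrt{1+|p|^2}},\qquad(p,-1)\in N(D,\pi(y)).\tag{9}$$

**Lemma 3.4.** *For small $\varepsilon$:*

*(i) $F_\varepsilon$ satisfies (1) and (5);*

*(ii) $D_\varepsilon$ is $4\rho$-prox-regular on $B(0,R/8)$, and $F_\varepsilon$ is $12\rho$-semiconvex.*

*Proof.* (i) If $\nabla F_\varepsilon(y_j)\to0$, then (7), (8) and (9) give $\pi(y_j)\to0$, and then $y_j\to0$. This proves (1).

Enlarge the range of $Q$ to a space $E_0\oplus\mathbb R\nabla f(x_0)$ with $E_0\subset\mathcal E$. For $y_1,y_2$ near $0$ put $p_i=\nabla F_\varepsilon(y_i)$ and $x_i=\Psi^{-1}(\pi(y_i))$, and let $\Delta$ denote differences. The normals $p_i-\nabla f(x_i)$ are close to $-\nabla f(x_0)$. Applying (6) at both points therefore gives $|\langle\nabla f(x_0),\Delta x\rangle|=o(|\Delta x|)$ as $y_1,y_2\to0$. Setting $u=P_{\mathcal E}\Delta x$, we obtain from Hypothesis 3
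$$\langle\Delta p,u\rangle\ge\tfrac m2|u|^2-\mu|P_{E_0}u|^2 .$$

Let $J(p)=p/\sqrt{1+|p|^2}$. This is the $1$-Lipschitz gradient of a convex function, so $\langle\Delta p,\Delta J\rangle\ge|\Delta J|^2$. By (9), $\Delta y=u+\varepsilon\Delta J$. If $\Delta y\perp E_0$, then $|P_{E_0}u|\le\varepsilon|\Delta J|$. For $\varepsilon(\mu+m/2)\le1$ it follows that
$$\langle\Delta p,\Delta y\rangle\ge\tfrac m2|u|^2+(\varepsilon-\mu\varepsilon^2)|\Delta J|^2\ge\tfrac m4|\Delta y|^2 .$$

(ii) At a boundary point $z\in B(0,R/8)$ of $D_\varepsilon$, the only unit normal is $\nu=(z-P_Dz)/\varepsilon$, and it belongs to $N(D,P_Dz)$. For $z'\in D_\varepsilon\cap B(0,R/8)$,
$$\langle\nu,z'-z\rangle=\langle\nu,P_Dz'-P_Dz\rangle+\langle\nu,z'-P_Dz'\rangle-\varepsilon\le2\rho|z'-z|^2 .$$
Apply this to two points of the graph of $F_\varepsilon-\varepsilon$. Since $|\nabla F_\varepsilon|\le1$, we get
$$F_\varepsilon(y')\ge F_\varepsilon(y)+\langle\nabla F_\varepsilon(y),y'-y\rangle-6\rho|y'-y|^2.\qquad∎$$

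**Lemma 3.5.** *The set $\{F_\varepsilon<0\}$ is trivial at $0$ if and only if $A^-$ is trivial at $x_0$.*

*Proof.* Near $x_0$, the map $\Psi$ identifies $A^-$ with $D^-=D\cap\{s<0\}$. By (9), $\pi$ maps $\{F_\varepsilon<0\}$ into $D^-$. If $(y,s)\in D$ is near $0$, then $(y,s-\varepsilon)\in D_\varepsilon$, so $F_\varepsilon(y)\le s$. Hence $\operatorname{pr}(y,s)=y$ maps $D^-$ into $\{F_\varepsilon<0\}$.

It suffices to join both composites to the identity by homotopies whose tracks shrink to $0$ as the starting point tends to $0$.

The segment from $(y,F_\varepsilon(y)-\varepsilon)$ to $\pi(y)-(0,\varepsilon)$ lies in $\overline B(\pi(y),\varepsilon)\subset D_\varepsilon$. If $F_\varepsilon(y)<0$, it also lies below the height $-\varepsilon$. Its projection therefore joins $y$ to $\operatorname{pr}\pi(y)$ within $\{F_\varepsilon<0\}$.

For $(y,s)\in D^-$, consider $P_D(y,t)$ as $t$ decreases from $s$ to $F_\varepsilon(y)-\varepsilon$. This path joins $(y,s)$ to $\pi(y)$. It stays at height at most $s$, because $d_D(y,t)\le s-t$. It stays near $0$, because $P_D$ is Lipschitz and vanishes on $\{0\}\times[-\varepsilon,0]$. ∎

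### 3.3 The stability theorem

**Theorem 3.6.** *Under Hypotheses 1, 2 and 3, consider the following assertions.*

*(a) The solution $x_0$ is not stable.*

*(b) There are closed sets $C_n\supset C$ converging to $C$ in the Hausdorff distance, and a ball $X$ about $x_0$, such that $(C_n,f)$ is admissible and no problem VI$(C_n,f)$ has a solution in $X$.*

*(c) The set $A^-$ is trivial at $x_0$ and, if $\dim\mathcal H<\infty$, the set $A^+_\varepsilon$ is $1$-connected at $0$ for all small $\varepsilon$.*

*Then (a) and (b) are equivalent, and they imply (c). If $\dim\mathcal H\notin\{5,6\}$, all three are equivalent. In particular, if $\dim\mathcal H=\infty$, then $x_0$ is stable if and only if $A^-$ is not trivial at $x_0$.*

*Proof.* We introduce a fourth assertion:

(d) $F_\varepsilon$ is removable for all small $\varepsilon$.

By Proposition 2.5 and Lemma 3.5, (d) implies (c). If $\dim\mathcal H\notin\{5,6\}$, then (c) implies (d) by Propositions 2.7 and 2.8 and Lemmas 3.4 and 3.5. Clearly (b) implies (a). Two implications remain.

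**(a) implies (d).** Passing to a subsequence, we have an admissible perturbation with no solutions in a closed ball $X_1\subset X$ about $x_0$. By (P3), for each $n$,
$$\inf\{|w|:\ w\in\nabla f_n(x)+N(C_n,x),\ x\in C_n\cap X_1\}>0.\tag{10}$$

Define $\Psi_n$ like $\Psi$, with $f_n$ in place of $f$ and the same space $\mathcal E$. By (P2), after shrinking $X_0$ and for large $n$, these are diffeomorphisms with uniform bounds, and they converge uniformly to $\Psi$. By (P1), the sets $D_n=\Psi_n(C_n\cap X_0)$ are prox-regular on a fixed ball with a common constant, and $d_{D_n}\to d_D$ uniformly near $0$.

Fix a small $\varepsilon$. By Lemma 3.2, $d_{D_n}\to d_D$ in $C^1$ on $Z$. So for large $n$ the set $\{d_{D_n}=\varepsilon\}\cap Z$ is the graph of a $C^{1,1}$ function $F_{\varepsilon,n}-\varepsilon$, and $F_{\varepsilon,n}\to F_\varepsilon$ in $C^1$.

As in (8) and (9), we have
$$\nabla F_{\varepsilon,n}(y)\in\nabla f_n(x)+N(C_n,x),\qquad x=\Psi_n^{-1}P_{D_n}(y,F_{\varepsilon,n}(y)-\varepsilon).$$
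For $y$ in a small fixed ball and $n$ large, $x$ lies in $X_1$. Thus (10) and Lemma 2.2 show that $F_\varepsilon$ is removable.

**(d) implies (b).** Fix a small $\varepsilon$. Take $\eta\in(0,1)$ so small that $M=\overline B(z_\varepsilon,3\eta)$ lies well inside $Z$. By Lemma 3.4 and Theorem 2.3, there is a $(12\rho+1)$-semiconvex function $G$ with $\inf|\nabla G|>0$, equal to $F_\varepsilon$ outside $B(0,\eta)$ and $\eta$-close to it in $C^1$. Set
$$D'=(D_\varepsilon\setminus Z)\cup\{(y,s)\in Z:\ s\ge G(y)-\varepsilon\}.$$
This set is closed and agrees with $D_\varepsilon$ outside $M$. Moreover $D\subset D'\subset D_{2\varepsilon}$.

We claim that, for small $\eta$, $D'$ is $(12\rho+1)$-prox-regular on $B(0,R/8)$. We check (6) for a pair $z,z'$ and a unit normal at $z$.

- If both points lie in $Z$, use the semiconvexity of $G$.
- If neither lies in $M$, use Lemma 3.4(ii).
- Otherwise one lies in $M$ and the other outside $Z$, so $|z-z'|$ has a positive lower bound independent of small $\eta$. As $\eta\to0$, the points of $M$ tend uniformly to $z_\varepsilon$, and the unit normals to $D'$ there tend uniformly to $(0,-1)$. Hence (6) holds with constant $4\rho$ up to a uniformly vanishing error. It therefore holds with constant $4\rho+1$.

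Next, no sequence of normals $\nu_j\in N(D',z_j)$ with $|z_j|<R/8$ tends to $(0,-1)$. We may assume $|\nu_j|=1$. For $z_j\in Z$ such convergence contradicts $\inf|\nabla G|>0$. For $z_j\notin Z$ we have $z_j=P_Dz_j+\varepsilon\nu_j$ and $\nu_j\in N(D,P_Dz_j)$. Then (7) forces $P_Dz_j\to0$, so $z_j\to z_\varepsilon\in Z$, again a contradiction.

Choose a ball $X$ about $x_0$, independent of $\varepsilon$, with $\Psi(\overline X)\subset B(0,R/8)$, and put
$$C'=(C\setminus X)\cup\big(\Psi^{-1}(D')\cap\overline X\big).$$
This closed set contains $C$ and lies within $O(\varepsilon)$ of it. It is prox-regular on $X$ with a constant independent of $\varepsilon$. By the preceding paragraph, the sets $\nabla f(x)+N(C',x)$, for $x\in C'\cap X$, are bounded away from $0$. So there is no solution in $X$, and (P3) holds vacuously. Taking $\varepsilon=\varepsilon_n\to0$ gives (b). ∎

## 4 Convex bodies and the role of the dimension

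### 4.1 Equilibria of convex bodies

Let $C\subset\mathbb R^n$ be a convex body containing $0$ in its interior, and let $f=-\frac12|\cdot|^2$. The nonzero solutions of $x\in N(C,x)$ are the static equilibria of $C$ with respect to $0$. Hypotheses 1, 2 and 3 hold at every isolated equilibrium. Because Theorem 2.3 almost preserves the semiconvexity constant, the perturbed sets can be kept convex.

**Theorem 4.1.** *Let $n\ge2$. An isolated equilibrium $x_0$ is stable if and only if, for each neighbourhood of $x_0$, every convex body close enough to $C$ in the Hausdorff distance has an equilibrium in that neighbourhood. For $n\notin\{5,6\}$, this happens exactly when assertion (c) of Theorem 3.6 fails.*

*Proof.* Convex perturbations are admissible. So we suppose that $x_0$ is not stable, take sets $C_j$ as in Theorem 3.6(b), and construct convex ones.

We may assume that $x_0$ lies on the positive last axis. For small $\varepsilon$, let $\gamma$ be the gauge of $K=\{d_C\le\varepsilon\}$, a body with $C^{1,1}$ boundary. For $y\in\mathbb R^{n-1}$ put
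$$\omega(y)=\sqrt{1+|y|^2},\qquad\varphi(y)=\gamma(y,1)/\omega(y),\qquad c=\varphi(0).$$
Thus $\varphi$ is the reciprocal of the radial function of $K$, and its critical points correspond to equilibria of $K$.

If $d_S(z)=\varepsilon<|z|$ and $\nabla d_S(z)=z/|z|$, then $P_Sz$ solves VI$(S,f)$ and lies on the ray through $z$. Taking $S=C$, we see that $0$ is the only critical point of $\varphi$ in a ball $B$ independent of $\varepsilon$.

Now take $S=C_j$. By Lemma 3.2, the hypersurfaces $\{d_{C_j}=\varepsilon\}$ converge in $C^1$ to $\partial K$ near $x_0+\varepsilon x_0/|x_0|$. Their reciprocal radial functions have no critical points there. By Lemma 2.2, $\varphi-c$ is removable.

Along unit speed lines, $\omega\to1$, $\dot\omega\to0$ and $\ddot\omega\to1$ as $y\to0$. Since $\omega\varphi$ is convex, $\varphi$ is $(c+\varepsilon/4)$-semiconvex near $0$. For small $\eta<\varepsilon/4$, Theorem 2.3 gives a function $G$ without critical points in $B$, equal to $\varphi$ outside $B(0,\eta)$, $\eta$-close to $\varphi$ in $C^1$, and $(c+\varepsilon/2)$-semiconvex on $B(0,2\eta)$. On that ball, the second derivatives of $\omega(G+\varepsilon)$ along lines are at least $\varepsilon/2-o(1)$ as $\eta\to0$, hence positive.

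Let $\gamma'$ be the positively homogeneous function equal to $\omega(G+\varepsilon)$ on $B\times\{1\}$, and to $\gamma+\varepsilon|\cdot|$ off the cone over this set. Away from $0$ it is positive and locally convex, so it is a gauge. The body $\{\gamma'\le1\}$ has no equilibrium in the cone over $B\times\{1\}$, and it tends to $C$ as $\varepsilon\to0$. ∎

### 4.2 Three examples

Let $h$ be a smooth function on $S^{k-1}$ having $0$ as a regular value, and put $M_-=\{h\le0\}$ and $M_+=\{h\ge0\}$. In $\mathcal H=\mathbb R^k\times\mathbb R$ consider
$$\varphi(y)=|y|^3h(y/|y|),\qquad C=\{(y,s):s\ge\varphi(y)\},\qquad f(y,s)=s,\qquad x_0=0 .$$
Hypotheses 1, 2 and 3 hold.

By (9), $\nabla F_\varepsilon(y)=\nabla\varphi(y')$ with $|y-y'|=O(|y|^2)$. Hence $\nabla F_\varepsilon-\nabla\varphi=O(|y|^3)$, and
$$r^{-3}F_\varepsilon(r\,\cdot)\to\varphi\quad\text{in }C^1\text{ on the closed unit ball as }r\to0.\tag{11}$$
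Since $0$ is a regular value of $h$, the sets $\{\pm F_\varepsilon>0\}$ are carried near $0$ onto the cones over $\{\pm h>0\}$ by a norm-preserving homeomorphism. So assertion (c) holds exactly when $M_-$ is contractible and $M_+$ is simply connected.

In the coordinates $z=(y,\varphi(y))+t(\nabla\varphi(y),-1)$, the local normal map of [14, 15] is $(t\nabla\varphi(y),1-t)$. By the Poincaré–Hopf formula, its local degree is $\pm(1-\chi(M_-))$, where $\chi$ denotes the Euler characteristic. The critical groups are the reduced homology groups of $M_-$, shifted by one (see [1]).

For $k\ge6$, let $T\subset S^{k-1}$ be a smooth regular neighbourhood of an acyclic $2$-complex with nontrivial fundamental group. The closure of its complement is acyclic by Alexander duality and simply connected by general position, hence contractible. This construction is due to Newman [11].

**Example 4.2** (stability without homology). Take $M_-=T$. The degree and all critical groups vanish. Nevertheless $x_0$ is stable, by Theorem 3.6.

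**Example 4.3** (the free set is needed). Take $M_+=T$. Now $A^-$ is trivial at $x_0$, but $A_\varepsilon^+$ is not $1$-connected at $0$, so $x_0$ is stable. Regard instead $C$ as a subset of $\mathcal H\times\ell^2$, with the same linear objective. The hypotheses still hold, and Theorem 3.6 shows that $x_0$ is then unstable.

**Example 4.4** (dimension 6). There is a smooth splitting $S^4=M_-\cup M_+$ into contractible manifolds with common boundary such that no diffeomorphism $M_-\to M_+$ is the identity on that boundary.

To see this, take Donaldson's simply connected $h$-cobordant $4$-manifolds that are not diffeomorphic [3]. By the cork theorem, in the form given in [8], an $h$-cobordism between them is a product outside a sub-$h$-cobordism that is diffeomorphic to the $5$-ball and has contractible ends. The boundary of this ball gives the splitting.

With this splitting and $k=5$, assertion (c) holds. We show that $x_0$ is nevertheless stable.

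Otherwise $F_\varepsilon$ is removable for small $\varepsilon$, by the proof of Theorem 3.6. By (11), Theorem 2.3 and Lemma 2.2, so is $\varphi$. After smoothing, we obtain a smooth function $G$ on $\mathbb R^5$ without critical points, equal to $\varphi$ outside a small ball on which $|G|<1$ and $|\varphi|<1$.

Take $r$ so large that $[-r^{-3},r^{-3}]$ consists of regular values of $h$. On $\{|G|\le1,\ |y|\le r\}$ choose a smooth field $V$ with $\langle V,\nabla G\rangle=1$ that is parallel to the spherical gradient of $h$ on $|y|=r$. Its flow gives a diffeomorphism from the level $G=-1$ to the level $G=1$ within $\overline B(0,r)$.

Radial projection identifies these levels with $\{h\le-r^{-3}\}$ and $\{h\ge r^{-3}\}$. On their boundaries, the diffeomorphism slides across a collar of $\{h=0\}$. Restoring the collars gives a diffeomorphism $M_-\to M_+$ that fixes the boundary, which is a contradiction.

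Thus (c) does not imply (a) in dimension 6. We do not know whether it does in dimension 5.
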